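\documentclass[reqno, a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\lc}{\preceq_{\mathrm c}}
\newcommand{\lnu}{\preceq_{\nu}}
\newcommand{\lov}{\preceq_{\nu}^{\wedge}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\cx}{\mathrm{cx}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Which Regularizers Preserve Convex Potentials?]{Regularized Weak Optimal Transport:\\ Which Regularizers Preserve Convex Potentials?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pramenkovi\'c showed that the dual of a weak transport problem on $\R^d$ can be restricted to convex potentials, for all marginals, exactly when the cost decreases in convex order. Regularized costs refer to the target marginal and lack this monotonicity. We determine how far the theorem extends to them.

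An $f$-divergence, with $f$ finite near $1$, can be added to every such cost without losing convex potentials if and only if $f$ is finite on $[1,\infty)$ and either $f'$ is concave or $f$ is affine on $[1,\infty)$. Every other $f$ admits a planar counterexample with at most three source points and four target points. For power divergences, the threshold is the quadratic one. Among law-invariant regularizers that are strictly convex, superlinear and finite near the constant density, the criterion is monotonicity in third-order stochastic dominance. The positive results rest on two refinements of Strassen's theorem. We also exhibit a target for which no monotonicity condition characterizes the costs with convex potentials.
\end{abstract}

\maketitle

\section{Introduction}

In the weak transport problem of Gozlan, Roberto, Samson and Tetali \cite{GRST}, the cost may depend nonlinearly on the conditional laws of a coupling. Barycentric, martingale and regularized transport all fit this description, as do their combinations \cite{BPRS,CMS,GJ}.

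We first fix notation. Let $X$ be a Polish space and $p\ge1$. A \emph{cost} is a lower semicontinuous (lsc) function $C:X\times\PP_p(\R^d)\to[0,\infty]$ that is convex in the second argument, where $\PP_p(\R^d)$ carries the $p$-Wasserstein topology. Monotonicity of a cost always refers to its second argument. For $\mu\in\PP(X)$ and $\nu\in\PP_p(\R^d)$, put
\[
V_C(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int C(x,\pi_x)\,d\mu(x),
\]
where $\Pi(\mu,\nu)$ is the set of couplings and $(\pi_x)_x$ is the disintegration of $\pi$. Let $\mathcal C_{b,p}$ consist of the continuous functions on $\R^d$ that are bounded below and have at most $p$-growth. By \cite{BBP}, $V_C(\mu,\nu)$ is the supremum over $\psi\in\mathcal C_{b,p}$ of
\[
\mu(\psi^C)-\nu(\psi),\qquad \psi^C(x):=\inf_{\rho\in\PP_p(\R^d)}\rho(\psi)+C(x,\rho).
\]
We denote the supremum over \emph{convex} $\psi\in\mathcal C_{b,p}$ by $V^{\cx}_C(\mu,\nu)$, and say that \emph{convex duality holds at} $(\mu,\nu)$ if $V_C^{\cx}(\mu,\nu)=V_C(\mu,\nu)$. We write $\rho\lc\rho'$ if $\rho(w)\le\rho'(w)$ for all convex $w:\R^d\to\R$.

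Pramenkovi\'c \cite[Theorem 1.1]{Pr} proved that convex duality holds at all pairs $(\mu,\nu)$ if and only if $C$ is $\lc$-decreasing. His proof of necessity varies $\nu$ while $C$ stays fixed. It therefore leaves open what happens for costs that are built from $\nu$, and two examples show that this case is delicate.

Let $H$ denote relative entropy. The cost $-\la x,\mean\rho\ra+H(\rho|\nu)$ is not $\lc$-decreasing. Nevertheless, its optimal potential has the form
\[
\psi(y)=\log\int e^{\phi(x)+\la x,y\ra}\,d\mu(x)
\]
and is convex. Now replace the entropy by $\frac13\int(d\rho/d\nu)^3d\nu$, and let $\mu$ be uniform on $\{-1,1\}$ and $\nu$ uniform on $[-1,1]$. Then the optimal potential is the strictly concave function $-y^2/4$, see Section \ref{sec:cubic}.

Our aim is to locate the boundary between these behaviours. A \emph{generator} is an lsc convex function $f:[0,\infty)\to[0,\infty]$ that vanishes at $1$ and is finite near $1$. We write $t_-<1<t_+\le\infty$ for the endpoints of $\{f<\infty\}$. For the Lebesgue decomposition $\rho=h\nu+\rho^s$, the $f$-divergence is
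\[
D_f(\rho|\nu):=\int f(h)\,d\nu+f'(\infty)\,\rho^s(\R^d),\qquad f'(\infty):=\lim_{t\to\infty}\frac{f(t)}t,
\]
with $\infty\cdot0=0$. It is convex and weakly lsc in $\rho$, see \cite[Section 2]{LMS}. Our main result is a complete classification of generators.

\begin{theorem}\label{thm:main}
For a generator $f$ and $p\geq1$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For all $X$, $d$, $\mu\in\PP(X)$, $\nu\in\PP_p(\R^d)$ and every $\lc$-decreasing cost $C$, convex duality holds at $(\mu,\nu)$ for $C+D_f(\cdot|\nu)$.
\item Convex duality holds at $(\mu,\nu)$ for $|x-\mean\rho|^2+D_f(\rho|\nu)$ whenever $\mu,\nu\in\PP(\R^2)$ are supported on at most three and four points, respectively.
\item At least one of the following conditions holds:
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item $f$ is finite and differentiable on $(t_-,\infty)$, and $f'$ is concave there;
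\item $f$ is finite and affine on $[1,\infty)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

When (iii) fails, we also obtain counterexamples for Brenier's cost $-\la x,y\ra$ in the plane, and for a $\lc$-decreasing cost on the line, see Section \ref{sec:sharp}.

The positive half of Theorem \ref{thm:main} comes from weakening the hypothesis of \cite{Pr} for a fixed target. For $\rho=h\nu+\rho^s$, define the \emph{shortfall}
\[
S_a(\rho):=S_a(h):=\int(a-h)_+^2\,d\nu .
\]
We consider two orders:
\begin{align*}
\rho\lnu\rho'\quad&:\Longleftrightarrow\quad\rho\lc\rho'\ \text{ and }\ S_a(\rho')\le S_a(\rho)\text{ for all }a>0,\\
\rho\lov\rho'\quad&:\Longleftrightarrow\quad\rho\lc\rho'\ \text{ and }\ \rho\wedge\nu\le\rho'\wedge\nu .
\end{align*}
For $\rho,\rho'\ll\nu$, the shortfall inequalities say that $d\rho'/d\nu$ dominates $d\rho/d\nu$ in \emph{third-order stochastic dominance} \cite{Wh}. Both orders compare fewer pairs than $\lc$, so it is easier for a cost to decrease along them.

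\begin{theorem}\label{thm:orders}
Let $\nu\in\PP_p(\R^d)$ and let $C$ be a cost. If $C$ is $\lnu$-decreasing, or if $C$ is $\lov$-decreasing, then convex duality holds at $(\mu,\nu)$ for every $\mu\in\PP(X)$.
\end{theorem}

Two further results limit any improvement of this statement. Theorem \ref{thm:sym} shows that third-order monotonicity is also \emph{necessary} for a general class of strictly convex, superlinear, law-invariant regularizers. Corollary \ref{cor:noorder} gives a four-point target for which the costs with convex duality are not closed under addition. Hence the characterization by monotonicity in \cite{Pr} has no general counterpart for a fixed target.

The closest earlier results on regularized potentials concern the classical quadratic cost. Convexity was shown for quadratic regularization in \cite{WX,GN}, and for powers in $(1,2]$ in \cite[Lemma 10]{GK} and \cite[Proposition 4.2]{GGK}; see also \cite[Proposition 3.1]{CKX}. The argument in \cite{GK} combines the first-order equations for the potentials with convexity of $(f^*)'$, which is the dual form of (F1). We therefore do not regard the sufficiency of (F1) in that setting as new. To our knowledge, the classification, the extension to weak costs and the third-order criterion are new. Our proofs do not use dual optimizers, which need not exist in this generality.

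\medskip

Section \ref{sec:prelim} collects facts on shortfalls and least-squares projections. Section \ref{sec:proof} refines Strassen's theorem and derives the positive results, and Section \ref{sec:sharp} constructs the counterexamples. Applications are given in Section \ref{sec:app}, and Section \ref{sec:general} treats law-invariant regularizers.

\section{Preliminary Results}\label{sec:prelim}

Throughout this section, $\nu\in\PP(\R^d)$ is fixed.

\subsection{Shortfalls and Divergences}
The first lemma matches (F1) and (F2) with the two orders. Let $\mathcal C_c^+$ denote the nonnegative continuous functions on $\R^d$ with compact support.

\begin{lemma}\label{lem:short}
Let $\rho,\rho'\in\PP(\R^d)$ and let $f$ be a generator.
\begin{enumerate}[label=(\roman*)]
\item For $a>0$ we have $S_a(\rho)=\sup_{v\in\mathcal C_c^+}\nu(2av-v^2)-2\rho(v)$.
\item If \textup{(F1)} holds and $S_a(\rho')\le S_a(\rho)$ for all $a>0$, then $D_f(\rho'|\nu)\le D_f(\rho|\nu)$.
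\item If \textup{(F2)} holds and $\rho\wedge\nu\le\rho'\wedge\nu$, then $D_f(\rho'|\nu)\le D_f(\rho|\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h,h'$ be the densities of the absolutely continuous parts of $\rho,\rho'$.

(i) For $v\ge0$ we have $2v(a-h)-v^2\le(a-h)_+^2$ and $\rho^s(v)\ge0$, which gives one inequality. Equality holds for the bounded Borel function $v$ that vanishes on a $\nu$-null set carrying $\rho^s$ and equals $(a-h)_+$ elsewhere. This function is a limit in $L^2(\nu+\rho)$ of elements of $\mathcal C_c^+$.

(ii) The right derivative of $f'$ is nonnegative, nonincreasing and right-continuous. It thus has the form $t\mapsto\kappa((t,\infty])$ for a positive measure $\kappa$ on $(t_-,\infty]$. Define
\[
q_a(t):=\tfrac12(a-t)_+^2-\tfrac12(a-1)_+^2+(a-1)_+(t-1),\qquad q_\infty(t):=\tfrac12(t-1)^2 .
\]
These are the nonnegative functions with $q_a(1)=q_a'(1)=0$ and $q_a''=1_{\{t<a\}}$. Since $f(1)=f'(1)=0$, Taylor's formula gives $f=\int q_a\,d\kappa(a)$ on $(t_-,\infty)$. Monotone convergence extends this identity to $t_-$ and yields $f'(\infty)=\int q_a'(\infty)\,d\kappa(a)$.

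We may assume $D_f(\rho|\nu)<\infty$, so that $h\ge t_-$ $\nu$-a.e. Then also $h'\ge t_-$ $\nu$-a.e., because $S_{t_-}(\rho')\le S_{t_-}(\rho)=0$. By Tonelli's theorem, $D_f=\int D_{q_a}\,d\kappa(a)$ at both $\rho$ and $\rho'$. The claim follows from
\[
D_{q_a}(\cdot|\nu)=\tfrac12S_a-\tfrac12(a-1)_+^2\quad(a<\infty),\qquad D_{q_\infty}=\sup_{a<\infty}D_{q_a}.
\]

(iii) The function $\tilde f(t):=f(t)-f'(\infty)(t-1)$ is convex and vanishes on $[1,\infty)$, so it is nonincreasing. Moreover, $D_f(\rho|\nu)=\int\tilde f(h\wedge1)\,d\nu$, and $h\wedge1$ is the density of $\rho\wedge\nu$.
\end{proof}

\subsection{Least-Squares Projections}
In \cite{Pr}, a potential is improved by passing to its convex hull. We use an orthogonal projection in $L^2(\nu)$ instead. The next lemma is a one-sided relative of the classical error-reduction property of isotonic regression \cite[Chapter 1]{RWD}, where the cone is closed under both maxima and minima.

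\begin{lemma}\label{lem:proj}
Let $T\subseteq L^2(\nu)$ be a closed convex cone that contains the constants and is closed under maxima. Let $k$ be the projection onto $T$ of a probability density $h\in L^2(\nu)$. Then $k$ is a probability density, $\|k\|_2\le\|h\|_2$, and $S_a(k)\le S_a(h)$ for all $a\in\R$.
\end{lemma}

\begin{proof}
The residual $r:=k-h$ satisfies $\la r,u\ra\ge0$ for $u\in T$, and $\la r,k\ra=0$. This gives $\|k\|_2\le\|h\|_2$ and, with $u=\pm1$, also $\nu(k)=1$. Since $(a-k)_+=a\vee k-k$, we have $\la r,(a-k)_+\ra\ge0$. By convexity,
\[
(a-h)_+^2\ge(a-k)_+^2+2r(a-k)_+ .
\]
Integration yields $S_a(k)\le S_a(h)$. The case $a=0$ shows that $k\ge0$.
\end{proof}

Projecting twice gives the key estimate.

\begin{lemma}\label{lem:key}
Let $F\subseteq L^2(\nu)$ be a closed convex set that contains $0$ and is closed under maxima and under adding constants. Put $\sigma(r):=\sup_{w\in F}\la r,w\ra\in[0,\infty]$. Let $\bar h=\sum_{i=1}^m\lambda_ih_i$ be a convex combination of probability densities $h_i\in L^2(\nu)$, with $\lambda_i>0$ and $\sigma(\bar h-1)<\infty$. Then there are probability densities $k_i$ such that
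\[
\sum_i\lambda_ik_i=1,\qquad S_a(k_i)\le S_a(h_i)\ \text{ for all }a,i,\qquad\sum_i\lambda_i\sigma(h_i-k_i)\le\sigma(\bar h-1).
\]
\end{lemma}

\begin{proof}
Let $Q_i$ be the set of probability densities $k$ with $\|k\|_2\le\|h_i\|_2$ and $S_a(k)\le S_a(h_i)$ for all $a$. It is convex, closed and bounded, hence weakly compact. Consequently,
\[
\Theta(q):=\inf\Big\{\sum_i\lambda_i\sigma(h_i-k_i)\ \Big|\ k_i\in Q_i,\ \sum_i\lambda_ik_i=q\Big\}
\]
is convex and lsc on $L^2(\nu)$, and the infimum is attained when it is finite. As $\Theta\geq0$ and $\Theta(\bar h)=0$, the Fenchel--Moreau theorem gives
\begin{equation}\label{eq:FM}
\Theta(1)=\sup_{\psi\in L^2(\nu)}\ \inf_{k_i\in Q_i}\ \sum_i\lambda_i\big[\sigma(h_i-k_i)+\la k_i-1,\psi\ra\big].
\end{equation}
We have to show that $\Theta(1)\le\sigma(\bar h-1)$.

Fix $\psi$ and let $g$ be its projection onto $F$. Let $T$ be the closure of the increasing union $\bigcup_{t>0}t(F-g)$. This is a closed convex cone containing the constants. It is closed under maxima, because each $t(F-g)$ is. Let $k_i$ be the projection of $h_i$ onto $T$. Then $k_i\in Q_i$ by Lemma \ref{lem:proj}.

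The first projection gives $\la\psi-g,u\ra\le0$ for all $u\in T$. Since $k_i-1\in T$, we obtain
\[
\la k_i-1,\psi\ra\le\la k_i-1,g\ra .
\]
The second projection gives $\la h_i-k_i,w-g\ra\le0$ for all $w\in F$, that is,
\[
\sigma(h_i-k_i)\le\la h_i-k_i,g\ra .
\]
For these $k_i$, the sum in \eqref{eq:FM} is therefore at most $\la\bar h-1,g\ra\le\sigma(\bar h-1)$.
\end{proof}

\subsection{Results Used Without Proof}
We rely on the following two theorems. A \emph{martingale kernel} is a Markov kernel $K$ on $\R^d$ such that $K(y,\cdot)$ has mean $y$ for every $y$.

\begin{theorem}[Strassen \cite{St}]\label{thm:strassen}
If $\eta,\nu\in\PP_1(\R^d)$ and $\eta\lc\nu$, then $\nu=\eta K$ for a martingale kernel $K$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.1]{Pr}}]\label{thm:Pr}
For a $\lc$-decreasing cost, convex duality holds at every $(\mu,\nu)\in\PP(X)\times\PP_p(\R^d)$.
\end{theorem}

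\section{Proof of the Restriction Theorems}\label{sec:proof}

If $\eta\lc\nu$, Strassen's kernel turns a coupling of $\mu$ and $\eta$ into a coupling of $\mu$ and $\nu$ whose conditional laws are larger in convex order. We show that, by letting the dilation depend on $x$, one can also control the position of these laws relative to $\nu$.

\begin{theorem}[Controlled dilations]\label{thm:dil}
Let $\eta\lc\nu$ in $\PP_p(\R^d)$, let $\mu\in\PP(X)$ and let $\pi\in\Pi(\mu,\eta)$. Then there are $\pi',\pi''\in\Pi(\mu,\nu)$ such that
\[
\pi_x\lnu\pi'_x\quad\text{and}\quad\pi_x\lov\pi''_x\qquad\text{for $\mu$-a.e.\ }x .
\]
\end{theorem}

\begin{proof}
We begin with $\pi''$. The measures $\xi_x:=\pi_x\wedge\nu$ form a measurable kernel, and $\xi:=\int\xi_x\,d\mu(x)$ satisfies $\xi\le\eta$ and $\xi\le\nu$. Hence $\eta-\xi$ and $\nu-\xi$ are nonnegative measures of equal mass in convex order. Choose a martingale kernel $K'$ with $(\eta-\xi)K'=\nu-\xi$. Then $\pi''_x:=\xi_x+(\pi_x-\xi_x)K'$ has the required properties.

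The construction of $\pi'$ takes three steps. Fix a martingale kernel $K$ with $\eta K=\nu$, and increasing finite algebras $\mathcal A_n$ that generate the Borel sets of $X$. Put $r_n(y):=(|y|-n)_+$ and $\varepsilon_n:=\nu(r_n)$, so that $\varepsilon_n\to0$.

\smallskip
\textit{Step 1: Reduction to bounded densities.}
Fix $n$. Let $A_i$ be the atoms of $\mathcal A_n$ with $\lambda_i:=\mu(A_i)>0$. Define
\[
\rho_i:=\frac1{\lambda_i}\int_{A_i}\pi_x\,d\mu(x),\qquad\zeta_i:=\rho_i\wedge n\nu,\qquad\tilde\rho_i:=\zeta_i+(\rho_i-\zeta_i)K .
\]
Then $\rho_i\lc\tilde\rho_i\lc\rho_iK$, so $\tilde\eta:=\sum_i\lambda_i\tilde\rho_i\lc\nu$. Moreover, $\zeta_i\le\tilde\rho_i\le(n+1/\lambda_i)\nu$. Hence $\tilde\rho_i=h_i\nu$ with $h_i$ bounded, and
\begin{equation}\label{eq:jensen}
S_a(h_i)\le S_a(\rho_i)\le\frac1{\lambda_i}\int_{A_i}S_a(\pi_x)\,d\mu(x)\qquad\text{for }0<a\le n .
\end{equation}
The second inequality follows from Lemma \ref{lem:short}(i).

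\smallskip
\textit{Step 2: An approximate solution.}
Let $\theta_n$ be the nearest-point map of $\R^d$ onto the closed ball of radius $n$ about $0$. Let $F$ be the closure in $L^2(\nu)$ of the bounded functions $w\circ\theta_n$, where $w$ is convex and $1$-Lipschitz. This set satisfies the assumptions of Lemma \ref{lem:key}. For such $w$ we have $|w-w\circ\theta_n|\le r_n$. Since $r_n$ is convex, $\tilde\eta(r_n)\le\varepsilon_n$. It follows that $\sigma(\sum_i\lambda_ih_i-1)\le2\varepsilon_n$.

Take $k_i$ from Lemma \ref{lem:key}, and define $\pi^n\in\Pi(\mu,\nu)$ by $\pi^n_x:=k_i\nu$ on $A_i$. For $w$ convex and $1$-Lipschitz,
\[
\rho_i(w)-\nu(k_iw)\le\tilde\rho_i(w)-\nu(k_iw)\le\sigma(h_i-k_i)+\tilde\rho_i(r_n)+\nu(k_ir_n).
\]
The right-hand sides are nonnegative, and their $\lambda_i$-weighted sum is at most $4\varepsilon_n$. So for every $A\in\mathcal A_n$,
\begin{equation}\label{eq:app1}
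\int_A\pi_x(w)\,d\mu(x)\le\int_A\pi^n_x(w)\,d\mu(x)+4\varepsilon_n .
\end{equation}
For $v\in\mathcal C_c^+$ and $0<a\le n$, Lemma \ref{lem:short}(i), the bound $S_a(k_i)\le S_a(h_i)$ and \eqref{eq:jensen} give
\begin{equation}\label{eq:app2}
\int_A\big[\nu(2av-v^2)-2\pi^n_x(v)\big]\,d\mu(x)\le\int_AS_a(\pi_x)\,d\mu(x).
\end{equation}

\smallskip
\textit{Step 3: Passage to the limit.}
Along a subsequence, $\pi^n$ converges weakly to some $\pi'\in\Pi(\mu,\nu)$. The marginals are fixed, so
\[
\int1_A(x)u(y)\,d\pi^n\to\int1_A(x)u(y)\,d\pi'
\]
for all Borel sets $A$ and all $u\in L^1(\nu)$. Indeed, one may approximate $u$ in $L^1(\nu)$, and then $1_A$ in $L^1(\mu)$, by bounded continuous functions. Thus \eqref{eq:app1} and \eqref{eq:app2} hold for $\pi'$, without error term, for all $a>0$ and $A\in\bigcup_n\mathcal A_n$. By the monotone class theorem they hold for all Borel sets $A$. For each $w$, $v$ and $a$ we conclude that
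\[
\pi_x(w)\le\pi'_x(w),\qquad\nu(2av-v^2)-2\pi'_x(v)\le S_a(\pi_x)\qquad\text{for $\mu$-a.e.\ }x .
\]
Let $w$ range over the rescaled maxima of finitely many affine functions with rational coefficients; these determine the convex order. Let $v$ range over a countable uniformly dense subset of $\mathcal C_c^+$, and $a$ over the positive rationals. Lemma \ref{lem:short}(i) and continuity of $S_a$ in $a$ then give $\pi_x\lnu\pi'_x$ outside a single null set.
\end{proof}

We now pass to the $\lc$-decreasing hull of the cost, a device used on compact spaces in \cite[Section 6]{Pr}.

\begin{proof}[Proof of Theorem \ref{thm:orders}]
Put $\widehat C(x,\rho):=\inf_{\xi\lc\rho}C(x,\xi)$. This function is convex and $\lc$-decreasing in $\rho$, and $\widehat C\le C$.

Suppose that $\rho_n\to\rho$ in $\PP_p(\R^d)$ and $\xi_n\lc\rho_n$. Testing against the convex functions $(|y|^p-M)_+$ shows that $(\xi_n)$ is relatively compact in $\PP_p(\R^d)$. Testing against convex Lipschitz functions shows that each limit point $\xi$ satisfies $\xi\lc\rho$. Therefore $\widehat C$ is lsc, and the infimum defining it is attained. By Theorem \ref{thm:Pr},
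\[
V_{\widehat C}(\mu,\nu)=V^{\cx}_{\widehat C}(\mu,\nu)\le V_C^{\cx}(\mu,\nu)\le V_C(\mu,\nu).
\]

It remains to show $V_C(\mu,\nu)\le V_{\widehat C}(\mu,\nu)$. Let $\gamma\in\Pi(\mu,\nu)$. The Borel set
\[
\{(x,\xi)\mid\xi\lc\gamma_x,\ C(x,\xi)\le\widehat C(x,\gamma_x)\}
\]
has nonempty sections. The Jankov--von Neumann theorem provides a $\mu$-measurable selection $x\mapsto\pi_x$, and $\eta:=\int\pi_x\,d\mu(x)$ satisfies $\eta\lc\nu$. By the assumption on $C$, one of the two couplings in Theorem \ref{thm:dil} costs no more than $\pi$. Hence
\[
V_C(\mu,\nu)\le\int C(x,\pi_x)\,d\mu(x)=\int\widehat C(x,\gamma_x)\,d\mu(x).
\]
Taking the infimum over $\gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:short}, the cost $C+D_f(\cdot|\nu)$ is $\lnu$-decreasing under (F1) and $\lov$-decreasing under (F2). So (iii) implies (i) by Theorem \ref{thm:orders}. Statement (ii) is a special case of (i). That (ii) implies (iii) is proved in Theorem \ref{thm:counter} below.
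\end{proof}

\section{Sharpness Considerations}\label{sec:sharp}

For finitely supported marginals, we also use the notation $V_C$ and $V_C^{\cx}$ when $C$ contains the term $-\la x,\mean\rho\ra$ and thus takes negative values.

All our counterexamples arise in the following setting. The measure $\nu$ has finite support $Y\subset\R^d$. The signed measures on $Y$ with zero mass and zero first moment are the multiples of a single $e\ne0$, and $e(w)\ge0$ for all convex $w$. The function $R:\PP_p(\R^d)\to[0,\infty]$ is lsc and convex with $R(\nu)<\infty$, and is extended by $\infty$ to all other signed measures. We call $\rho\in\PP(Y)$ \emph{rigid} if
\[
R(\rho)<\infty\qquad\text{and}\qquad R(\rho+\tau e)>R(\rho)\quad\text{for all }\tau>0 .
\]

\begin{lemma}\label{lem:obstruction}
Suppose that $\nu-\tau e$ is a convex combination of $m$ rigid measures for some $\tau>0$. Then, for each of the costs
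\[
-\la x,\mean\rho\ra+R(\rho)\qquad\text{and}\qquad|x-\mean\rho|^2+R(\rho),
\]
there is $\mu\in\PP(\R^d)$, supported on at most $m$ points, such that convex duality fails at $(\mu,\nu)$.
\end{lemma}

\begin{proof}
Write $\eta:=\nu-\tau e=\sum_i\lambda_i\rho_i$ with $\rho_i$ rigid and $\lambda_i>0$. The minimizers of $s\mapsto R(\rho_i+se)$ form a nonempty compact interval. Its right endpoint $s_i$ satisfies $s_i\le0$ by rigidity, and $\rho_i+s_ie$ is again rigid. Replacing $\rho_i$ by $\rho_i+s_ie$ can only increase $\tau$. We may thus assume that each $\rho_i$ minimizes $R$ on $\rho_i+\R e$.

Put $b_i:=\mean\rho_i$, and for $z=(z_i)_i$ define
\[
G(z):=\inf\Big\{\sum_i\lambda_iR(\rho_i')\ \Big|\ \rho_i'\in\PP(Y),\ \sum_i\lambda_i\rho'_i=\nu,\ \mean\rho_i'=z_i\Big\}.
\]
By compactness, $G$ is a proper lsc convex function with bounded domain, and the infimum is attained when it is finite. Every competitor for $G(b)$ has the form $\rho_i'=\rho_i+\tau_ie$ with $\sum_i\lambda_i\tau_i=\tau>0$. We have $R(\rho_i')\ge R(\rho_i)$ for all $i$, with strict inequality when $\tau_i>0$. Hence $G(b)>\sum_i\lambda_iR(\rho_i)$. By the Fenchel--Moreau theorem, there are $x_i\in\R^d$ with
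\begin{equation}\label{eq:sep}
\inf_z\Big[G(z)-\sum_i\lambda_i\la x_i,z_i-b_i\ra\Big]>\sum_i\lambda_iR(\rho_i).
\end{equation}
This inequality survives small changes of the $x_i$, since $G$ has bounded domain. We may therefore assume that the $x_i$ are distinct, and that the points $\tilde x_i:=b_i+x_i/2$ are distinct.

For the first cost $C$ and $\mu:=\sum_i\lambda_i\delta_{x_i}$, inequality \eqref{eq:sep} reads
\begin{equation}\label{eq:gap}
V_C(\mu,\nu)>\sum_i\lambda_iC(x_i,\rho_i).
\end{equation}
On the other hand, $\eta\lc\nu$. So for every convex $\psi$,
\[
\mu(\psi^C)-\nu(\psi)\le\sum_i\lambda_iC(x_i,\rho_i)+\eta(\psi)-\nu(\psi)\le\sum_i\lambda_iC(x_i,\rho_i).
\]
Thus $V_C^{\cx}(\mu,\nu)<V_C(\mu,\nu)$. For the second cost, the same argument applies with $\tilde x_i$ in place of $x_i$, because
\[
|\tilde x_i-z_i|^2-|\tilde x_i-b_i|^2\ge-\la x_i,z_i-b_i\ra.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:counter}
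Let $f$ be a generator that satisfies neither \textup{(F1)} nor \textup{(F2)}. Then there is a four-point measure $\nu\in\PP(\R^2)$ such that, for each of the costs
\[
-\la x,\mean\rho\ra+D_f(\rho|\nu)\qquad\text{and}\qquad|x-\mean\rho|^2+D_f(\rho|\nu),
\]
convex duality fails at $(\mu,\nu)$ for some $\mu\in\PP(\R^2)$ supported on at most three points.
\end{theorem}

\begin{proof}
Extend $f$ by $\infty$ to the negative half-line. Call $s=(s_0,s_1,s_2)\in\{f<\infty\}^3$ a \emph{rigid triple} if
\[
F_s(\tau):=2f(s_0-\tau)+f(s_1+\tau)+f(s_2+\tau)
\]
satisfies $F_s(\tau)>F_s(0)$ for all $\tau>0$. For $s\in(t_-,t_+)^3$, convexity shows that a sufficient condition is
\begin{equation}\label{eq:rigid}
f'_+(s_1)+f'_+(s_2)>2f'_+(s_0),
\end{equation}
where $f'_+$ is the right derivative. Write
\[
\bar s:=\frac{2s_0+s_1+s_2}4,\qquad\Delta(s):=s_0-\frac{s_1+s_2}2 .
\]

\textit{Step 1: There is a rigid triple $s$ with $\Delta(s)>0$.}
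Suppose first that $t_+=\infty$. If $f'_+$ were concave on $(t_-,\infty)$, it would be continuous and (F1) would hold. So $f'_+$ is not concave and, being monotone, it is not midpoint concave. Hence \eqref{eq:rigid} holds for some $s$ with $\Delta(s)=0$. By right-continuity it still holds after a small increase of $s_0$.

If $t_+<\infty$, take $s_1=1$ and $s_0\in(\frac{1+t_+}2,t_+)$. When $f(t_+)<\infty$, the choice $s_2=t_+$ gives a rigid triple. When $f(t_+)=\infty$, lower semicontinuity forces $f'_+(t)\to\infty$ as $t\uparrow t_+$, so \eqref{eq:rigid} holds for $s_2$ close to $t_+$. In both cases $\Delta(s)>0$.

\smallskip
\textit{Step 2: Nearly constant rigid triples exist on both sides of $1$.}
Let $B$ be the set of real $b\in[t_-,t_+]$ that have no neighbourhood on which $f$ is finite and affine. Then $t_-\in B$. Since (F2) fails, $B$ also contains a point greater than $1$.

We claim that for $b\in B$ and $\delta>0$ there is a rigid triple $(u_0,u_1,u_1)$ with $|u_0-b|,|u_1-b|<\delta$. If $f$ is not affine on $(t_-,t_+)\cap(b-\delta,b+\delta)$, choose $u_0<u_1$ in this interval with $f'_+(u_0)<f'_+(u_1)$ and apply \eqref{eq:rigid}. Otherwise $b$ is one of $t_\pm$, and $f(b)<\infty$ by lower semicontinuity. In that case $(b,b,b)$ is rigid.

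\smallskip
\textit{Step 3: Mixing.}
Take $s$ from Step 1 and its mirror image $s^*:=(s_0,s_2,s_1)$, which is also rigid. Choose $b\in B$ with $b>1$ if $\bar s\le1$, and with $b<1$ otherwise. Let $u=(u_0,u_1,u_1)$ be a rigid triple close to $(b,b,b)$, and determine $\lambda\in(0,1]$ by $\lambda\bar s+(1-\lambda)\bar u=1$. As $u\to(b,b,b)$, we have $\lambda\to(b-1)/(b-\bar s)>0$ and $\Delta(u)\to0$. We can thus fix $u$ such that $\lambda\Delta(s)+(1-\lambda)\Delta(u)>0$. Then
\begin{equation}\label{eq:mix}
\tfrac\lambda2s+\tfrac\lambda2s^*+(1-\lambda)u=(1+\tau,1-\tau,1-\tau)\qquad\text{for some }\tau>0 .
\end{equation}

Let $y_0=(0,0)$, $y_1=(-1,0)$, $y_2=(1,0)$, $y_3=(0,1)$, and put
\[
\nu:=2\varepsilon\delta_{y_0}+\varepsilon\delta_{y_1}+\varepsilon\delta_{y_2}+(1-4\varepsilon)\delta_{y_3},\qquad e:=\varepsilon(\delta_{y_1}+\delta_{y_2}-2\delta_{y_0}).
\]
For $r\in\{s,s^*,u\}$, let $\rho_r$ have $\nu$-density
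\[
\Big(r_0,\ r_1,\ r_2,\ \frac{1-4\varepsilon\bar r}{1-4\varepsilon}\Big).
\]
Choose $\varepsilon>0$ so small that the last entry lies in $(t_-,t_+)$ in all three cases. Then $\rho_r$ is a probability measure, and $D_f(\rho_r+te|\nu)$ equals $\varepsilon F_r(t)$ plus a finite constant. So $\rho_r$ is rigid for $R=D_f(\cdot|\nu)$. By \eqref{eq:mix}, $\nu-\tau e$ is a convex combination of these three measures, and Lemma \ref{lem:obstruction} applies.
\end{proof}

\begin{remark}
For such $f$, statement (i) of Theorem \ref{thm:main} fails already for $d=1$. Move $y_0,y_1,y_2,y_3$ to $0,-1,1,2\in\R$. Let $w_i$ be affine on $(-\infty,1]$ and on $[1,\infty)$, with value $\la x_i,y_j\ra+M1_{\{j=3\}}$ at the image of $y_j$. For large $M$ each $w_i$ is convex, so $C(x_i,\rho):=(M'-\rho(w_i))_+$ is a $\lc$-decreasing cost on $X=\{x_i\}_i$. Take $M'$ larger than all values of the $w_i$ at the four points. As $\eta$ and $\nu$ give the same mass to $y_3$, both sides of \eqref{eq:gap} change by the same constant. The relation $\eta\lc\nu$ is preserved, so the gap persists.
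\end{remark}

\section{Applications}\label{sec:app}

\subsection{Regularizers That Preserve Convexity}
For $q\in\R$, let $f_q$ be the generator with $f_q''(t)=t^{q-2}$ on $(0,\infty)$. It never satisfies (F2), and it satisfies (F1) exactly when $q\le2$. This range includes the reverse entropy ($q=0$), the squared Hellinger distance ($q=\frac12$), the relative entropy ($q=1$) and the $\chi^2$-divergence ($q=2$). Total variation, generated by $|t-1|$, satisfies (F2) but not (F1).

In particular, convex duality holds for the entropic regularization of the Brenier--Strassen cost of \cite{GJ}, which is studied in \cite{CMS}. It also holds for entropic martingale transport, that is, for
\[
C(x,\rho)=\begin{cases}H(\rho|\nu),&\mean\rho=x,\\ \infty,&\text{otherwise,}\end{cases}
\]
in every dimension and without an irreducibility assumption. Theorem \ref{thm:orders} covers constraints as well as penalties. For example, one may impose $H(\pi_x|\nu)\le r$ for $\mu$-a.e.\ $x$ on top of any $\lc$-decreasing cost.

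\subsection{Regularizers That Destroy Convexity}\label{sec:cubic}
Theorem \ref{thm:counter} applies to $f_q$ for every $q>2$. It also applies to every generator with $t_+<\infty$, and so to every capacity constraint $\pi\le\kappa\,\mu\otimes\nu$ with $\kappa>1$.

For $q=3$ there is an explicit example on the line. Take $f(t)=(t^3-3t+2)/3$, $\mu=\frac12(\delta_{-1}+\delta_1)$, a centred $\nu$ supported in $[-1,1]$, and $C(x,\rho)=-x\mean\rho+D_f(\rho|\nu)$. Put
\[
h_x(y):=1+\frac{xy}2,\qquad\psi(y):=-\frac{y^2\wedge1}4 .
\]
For $x=\pm1$ and $|y|\le1$ we have $\psi(y)-xy+f'(h_x(y))=0$. By convexity, $h_x\nu$ minimizes $\rho(\psi)+C(x,\rho)$. Since $\frac12(h_{-1}+h_1)=1$, the coupling $\pi_x=h_x\nu$ and the potential $\psi$ have equal values, so both are optimal. For any other optimal potential in $\mathcal C_{b,p}$, the measure $h_x\nu$ must again be a minimizer. As $h_x\ge\frac12$, the first-order condition shows that this potential equals $-y^2/4$ $\nu$-a.e., up to a constant.

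\subsection{No Characterization by Monotonicity}
Conditions (F1) and (F2) are each closed under addition, but their union is not. This has the following consequence.

\begin{corollary}\label{cor:noorder}
There is a four-point measure $\nu\in\PP(\R^2)$ with the following property. The class of costs on $\R^2\times\PP_p(\R^2)$ for which convex duality holds at $(\mu,\nu)$ for all $\mu$ is not closed under addition. In particular, there is no relation $\preceq$ on $\PP_p(\R^2)$ for which it is the class of $\preceq$-decreasing costs.
\end{corollary}

\begin{proof}
The generator $f(t)=t\log t-t+1+|t-1|$ satisfies neither (F1) nor (F2). Take $\nu$ from Theorem \ref{thm:counter}. By Theorem \ref{thm:main}, the costs $|x-\mean\rho|^2+H(\rho|\nu)$ and $|\rho-\nu|(\R^2)$ belong to the class. Their sum is $|x-\mean\rho|^2+D_f(\rho|\nu)$, which does not.
\end{proof}

\section{General Result}\label{sec:general}

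We finally consider regularizers that need not be integral functionals. Let $\mathcal D$ be the set of probability densities on $(0,1)$ with Lebesgue measure. We call $\Phi:\mathcal D\to[0,\infty]$ a \emph{symmetric regularizer} if
\begin{enumerate}
\item $\Phi(h)$ depends only on the law of $h$,
\item $\Phi$ is convex and lsc in $L^1$,
\item $\Phi$ is superlinear, in the sense that its sublevel sets are uniformly integrable,
\item $\Phi$ is finite on all densities that are sufficiently close to $1$ in $L^\infty$.
\end{enumerate}
Given $\nu$, choose $Z:(0,1)\to\R^d$ with law $\nu$. Set $R_\Phi(h\nu|\nu):=\Phi(h\circ Z)$, and $R_\Phi(\rho|\nu):=\infty$ unless $\rho\ll\nu$. This defines a convex function of $\rho$. It is weakly lsc, because its sublevel sets are weakly compact in $L^1(\nu)$ by the Dunford--Pettis theorem.

For functions $h,h'$ on $(0,1)$, we write $h\preceq_3h'$ if $\int h=\int h'$ and $S_a(h')\le S_a(h)$ for all $a\in\R$. Here the shortfall is taken with respect to Lebesgue measure.

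\begin{theorem}\label{thm:sym}
Let $\Phi$ be a symmetric regularizer and $p\geq1$. Consider the following statements.
\begin{enumerate}[label=(\roman*)]
\item For all $X$, $d$, $\mu\in\PP(X)$, $\nu\in\PP_p(\R^d)$ and every $\lc$-decreasing cost $C$, convex duality holds at $(\mu,\nu)$ for $C+R_\Phi(\cdot|\nu)$.
\item For all $d$ and all finitely supported $\mu,\nu\in\PP(\R^d)$, convex duality holds at $(\mu,\nu)$ for $|x-\mean\rho|^2+R_\Phi(\rho|\nu)$.
\item $\Phi$ is $\preceq_3$-decreasing.
\end{enumerate}
Then \textup{(iii)} implies \textup{(i)}, and \textup{(i)} implies \textup{(ii)}. If $\Phi$ is strictly convex on $\{\Phi<\infty\}$, all three are equivalent.
\end{theorem}

The proof of necessity passes from elementary transfers to third-order dominance. Passages of this kind are familiar from inequality measurement \cite{SF}; we give a direct argument for the transfers that arise here.

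\begin{proof}
Assume (iii). For $\rho=h\nu+\rho^s$, dominated convergence gives $(a^2-S_a(\rho))/(2a)\to\nu(h)$ as $a\to\infty$. Hence $\rho\ll\nu$ and $\rho\lnu\rho'$ imply $\rho'\ll\nu$. It follows that $R_\Phi(\cdot|\nu)$ is $\lnu$-decreasing, and Theorem \ref{thm:orders} gives (i). Clearly (i) implies (ii).

Now assume (ii) and strict convexity. Extend $\Phi$ by $\infty$ outside $\mathcal D$. We identify $\R^n$ with the functions that are constant on each interval $(\frac{j-1}n,\frac jn)$, and call them \emph{step functions}. Let $E_n$ be the conditional expectation onto $\R^n$. The function $E_nh$ is the average of the rearrangements of $h$ obtained by a common cyclic shift within these intervals. By Jensen's inequality,
\begin{equation}\label{eq:cond}
\Phi(E_nh)\le\Phi(h).
\end{equation}

\textit{Step 1: Elementary transfers do not increase $\Phi$.}
Partition $\{1,\dots,n\}$ into sets $\{j\}$, $O$ and $O'$, with $|O|\ge2$ and $O'\ne\emptyset$. Put $e:=1_O/|O|-1_{\{j\}}\in\R^n$, and let $P$ be the orthogonal projection of $\R^n$ onto the half-space $\{\la\cdot,e\ra\ge0\}$. We claim that
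\begin{equation}\label{eq:P}
\Phi(Ph)\le\Phi(h)\qquad\text{for all }h\in\R^n .
\end{equation}

Choose affinely independent points $y_l\in\R^{n-2}$, $l\ne j$, and let $y_j$ be the average of the $y_l$ with $l\in O$. The uniform measure $\nu$ on $y_1,\dots,y_n$ and the signed measure $e\nu$ fit the setting of Section \ref{sec:sharp}, with $R=R_\Phi(\cdot|\nu)$. We identify measures on these points with their densities.

Every density $k$ with $\Phi(k)<\infty$ that is constant on $O\cup\{j\}$ is rigid. Indeed, for $\tau>0$ it is the average of the permutations of $k+\tau e$ within $O\cup\{j\}$. These are not all equal, so strict convexity gives $\Phi(k)<\Phi(k+\tau e)$.

Suppose that some rigid $h$ has $\la h,e\ra<0$. Its permutations within $O$ and within $O'$ are rigid. Their average $\tilde h$ is constant on $O$ and on $O'$, and $\la\tilde h,e\ra<0$. By (4) and the previous paragraph, there are rigid densities $k$, constant on $O\cup\{j\}$ and on $O'$, whose value on $O'$ lies on either prescribed side of $1$. Hence some mixture $\lambda\tilde h+(1-\lambda)k$ with $\lambda\in(0,1]$ equals $1$ on $O'$. This mixture has the form $1-\tau e$ with $\tau>0$, so Lemma \ref{lem:obstruction} contradicts (ii).

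Thus all rigid densities satisfy $\la\cdot,e\ra\ge0$. Now let $\Phi(h)<\infty$ and $\la h,e\ra<0$. The last minimizer of $\Phi$ along $h+\R e$ is rigid, so $Ph$ lies between $h$ and that minimizer. Convexity yields \eqref{eq:P}.

\smallskip
\textit{Step 2: Monotonicity up to a quadratic error.}
For $\delta>0$, consider the Moreau envelope
\[
\Phi_\delta(h):=\min_{k\in L^2}\Phi(k)+\frac{\|h-k\|_2^2}{2\delta},\qquad h\in L^2(0,1).
\]
It is convex and increases to $\Phi$ as $\delta\downarrow0$. Its gradient is $1/\delta$-Lipschitz and equals $(h-k)/\delta$, where $k$ is the unique minimizer. By \eqref{eq:cond}, $k\in\R^n$ whenever $h\in\R^n$. Hence $\Phi_\delta$ is permutation invariant on $\R^n$. Since $P$ is $1$-Lipschitz, \eqref{eq:P} also holds for $\Phi_\delta$.

Fix $h\in\R^n$ and put $v:=\nabla\Phi_\delta(h)\in\R^n$. If $\la h,e\ra<0$, then $Ph=h+\tau e$ with $\tau>0$, and
\[
\tau\la v,e\ra\le\Phi_\delta(Ph)-\Phi_\delta(h)\le0 .
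\]
We may regard $h$ as an element of $\R^{nN}$ for any $N$, and let $O$ contain any prescribed number of copies of each index. For all rational probability vectors $\theta$, and then by approximation for all probability vectors, we obtain
\begin{equation}\label{eq:conc}
\sum_l\theta_lh_l<h_j\quad\Longrightarrow\quad\sum_l\theta_lv_l\le v_j .
\end{equation}

For $t\ge\min h$, define
\[
\gamma(t):=\max\Big\{\sum_l\theta_lv_l\ \Big|\ \theta\text{ a probability vector},\ \sum_l\theta_lh_l\le t\Big\}.
\]
This function is continuous, piecewise affine, concave and eventually constant. Thus $\gamma(t)=c-\sum_lc_l(a_l-t)_+$ with finitely many $c_l\ge0$. Clearly $\gamma(h_j)\ge v_j$. If $h_j>\min h$, equality follows from \eqref{eq:conc} and continuity. If $h_j=\min h$, it follows because $h_l=h_j$ implies $v_l=v_j$, by permutation invariance. So $v=\Gamma'(h)$ for the convex function
\[
\Gamma(t):=ct+\tfrac12\sum_lc_l(a_l-t)_+^2,\qquad t\in\R .
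\]
For a step function $h'$ with $h\preceq_3h'$, we get $\la v,h'-h\ra\le\int\Gamma(h')-\int\Gamma(h)\le0$. The Lipschitz bound on the gradient now gives
\begin{equation}\label{eq:quad}
\Phi_\delta(h')\le\Phi_\delta(h)+\frac{\|h'-h\|_2^2}{2\delta}\qquad\text{for all step functions }h\preceq_3h' .
\end{equation}

\smallskip
\textit{Step 3: Removing the error.}
Let $h\preceq_3h'$ be step densities with values in $[0,M]$ and laws $\ell_0,\ell_1$. Fix an integer $L\ge2$ and put $N:=L(L+1)$. Let $\zeta$ be uniform on the grid $\{0,M/L,\dots,M\}$. For $0\le i\le N$, let $F_i$ and $q_i$ be the distribution function and the quantile function of
\[
\Big(1-\frac1L\Big)\Big[\Big(1-\frac iN\Big)\ell_0+\frac iN\ell_1\Big]+\frac1L\zeta .
\]
All weights are rational, so the $q_i$ are step functions. Means and shortfalls are linear in the law, so $q_i\preceq_3q_{i+1}$.

We have $|F_{i+1}-F_i|\le1/N$, which gives $\|q_{i+1}-q_i\|_1\le M/N$. Every grid point has mass at least $1/N$. Hence $F_i(t+M/L)\ge F_{i+1}(t)$ for all $t$, and likewise with the indices exchanged. This gives $\|q_{i+1}-q_i\|_\infty\le M/L$. Summing \eqref{eq:quad} over $i$, we find
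\[
\Phi_\delta(q_N)\le\Phi_\delta(q_0)+\frac{M^2}{2\delta L}.
\]
As $L\to\infty$, the functions $q_0$ and $q_N$ converge in $L^2$ to the increasing rearrangements of $h$ and $h'$. So $\Phi_\delta(h')\le\Phi_\delta(h)$, and letting $\delta\downarrow0$ gives $\Phi(h')\le\Phi(h)$.

\smallskip
\textit{Step 4: General densities.}
Let $h\preceq_3h'$ in $\mathcal D$. If $h'=1$, apply \eqref{eq:cond} with $n=1$. Otherwise $k:=E_mh'$ is nonconstant for large $m$. For $\varepsilon\in(0,1)$, put $k_\varepsilon:=(1-\varepsilon)k+\varepsilon$ and $J:=[\min k_\varepsilon,\max k_\varepsilon]$. Every $a\in J$ exceeds $\min k$, so $(a-1)_+^2<S_a(k)$. Therefore
\[
S_a(k_\varepsilon)\le(1-\varepsilon)S_a(k)+\varepsilon(a-1)_+^2<S_a(k)\le S_a(h')\le S_a(h),\qquad a\in J .
\]
Since $E_nh\to h$ in $L^1$, we have $S_a(E_nh)\to S_a(h)$ uniformly on $J$. For large $n$ it follows that $S_a(k_\varepsilon)\le S_a(E_nh)$ on $J$. To the left of $J$, $S_a(k_\varepsilon)$ vanishes. To the right of $J$,
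\[
\partial_aS_a(k_\varepsilon)=2(a-1)\le2\int(a-E_nh)_+=\partial_aS_a(E_nh).
\]
Thus $E_nh\preceq_3k_\varepsilon$. Step 3 and \eqref{eq:cond} give $\Phi(k_\varepsilon)\le\Phi(h)$. Letting $\varepsilon\to0$ and $m\to\infty$, lower semicontinuity yields $\Phi(h')\le\Phi(h)$.
\end{proof}

\begin{remark}
Strict convexity is used only in Step 1, to produce rigid densities near $1$. We do not know whether it can be removed from Theorem \ref{thm:sym}. Theorem \ref{thm:main} requires neither strict convexity nor superlinearity. The family (F2) shows that third-order monotonicity is no longer necessary once both are dropped.
\end{remark}

\end{document}
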